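# How Many Modes Does a Block Average Carry? A Dimension–Precision Law for Universal Distributed Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider edge nodes that send $d$-dimensional averages of $N$ local features to a center node with side information. Under weak dependence and a Gaussian model of these averages, a budget of $d$ features is known to deliver $d$ modes of the conditional-additive component of the dependence. We ask how many modes the averages themselves deliver when they are received with noise of size $N^{-b}$. Away from the transition points, the answer is $0$ for $b<1/2$, $d$ for $1/2<b<1$, and $\lfloor 2db\rfloor$ for $b>1$. The count thus doubles at precision $1/N$ and then rises one mode at a time, and no design retains even a fraction of one more mode. The converse holds for arbitrary features on arbitrary alphabets. We deduce a necessary and sufficient condition on the noise level for $d$ features to be optimal, to leading order, for all tasks at once.

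## I. Introduction

In many distributed systems, each edge node reports only the block average of a few features, and the communication cost is taken to be the number $d$ of features. Yuan, Tang and Huang [1] studied this setting with side information at the center node, using the feature geometry of [2]. They showed that under weak dependence only the conditional-additive component $\pi_{\mathsf C}$ of the canonical dependence kernel (CDK) is useful. A budget $d$ delivers its first $d$ modes, and $d\ge\operatorname{rank}(\pi_{\mathsf C})$ is optimal for every task.

That analysis models the averages as Gaussian. The design problem, however, allows any measurable estimator, and such an estimator can read the low-order digits of an average, which the central limit theorem does not describe. On a finite alphabet, one noiseless sum can encode a whole histogram [3], and related digit packings are used in over-the-air computation [4]. A dimension budget therefore has a meaning only together with a precision. This raises a question: how many modes is a budget $d$ worth at a given precision?

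Existing converses leave this question open. Bounds for exact computation, such as [5], require continuous encoders. Bounding Fisher information by channel capacity, as in [6], allows order $d\log N$ modes at polynomial precision. The closest results come from streaming. Gribelyuk *et al.* [7] simulate an integer sketch of a sufficiently wide discrete Gaussian by a real sketch with four times as many rows. Braverman, Garg and Woodruff [8] show that each tracked sum of $N$ coins costs $\Omega(\log N)$ bits. Both results concern particular sources and lose constant factors, and here the constant factor is the answer.

In this paper, we determine the number of modes exactly. Define

$$
b_m\triangleq\begin{cases}1/2,&1\le m\le d,\\ 1,&d<m\le 2d,\\ m/(2d),&m>2d.\end{cases}\tag{1}
$$

We show that any $m$ modes can be delivered without loss if the noise level is $o(N^{-b_m})$. Conversely, retaining a fixed fraction of every direction in an $m$-dimensional space forces the noise level to be $O(N^{-b_m})$. Away from these thresholds, the design problem then reduces to the Gaussian one of [1] with $d$ replaced by an effective budget. Finally, we derive the exact condition for universality.

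Our construction combines two known devices, hybrid digital–analog superposition [9] and the dense constellations of real interference alignment [10]. The main contribution is the converse. It shows that a mode which is *partly* visible in a sum of $N$ terms yields a function that is *almost perfectly* visible in all much shorter sums, where it forces the entropy to grow. The Hoeffding decomposition is used as in [11], and entropy increments were used to bound dimensions in [12]. A similar cost of $\sqrt N$ per dimension appears in inverse Littlewood–Offord theory [13].

## II. System Model and Preliminaries

### A. System Model

We follow [1] and add noise at the receiver. All alphabets are standard Borel. A latent parameter $Y$ and side information $S$ are drawn once per block. Given $(S,Y)=(s,y)$, the samples $X_i=(X_i^{(1)},\dots,X_i^{(K)})$, $i\in[N]$, are i.i.d. with law

$$
P_{X|S=s,Y=y}=(1+\epsilon\,\kappa_{s,y})\,P,\qquad|\kappa_{s,y}(x)|\le1 .
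$$

Here $P$ is the law of $X$ and $\epsilon\kappa$ is the joint CDK. We fix $P$, $P_{S,Y}$, $\kappa$ and $d$, and let $N\to\infty$ with $\epsilon>0$ and $\sqrt N\epsilon\to t\in[0,\infty)$. The leading-order analysis of [1] corresponds to $t=0$.

Let $\mu$ be the product of the $K$ marginals of $P$. We assume that

$$
P\ll\mu,\qquad dP/d\mu\ge\delta>0.\tag{2}
$$

This holds for a single node, for independent nodes, and for finite alphabets with full support.

A *design* consists of zero-mean maps $f^{(k)}:\mathcal X^{(k)}\to\mathbb R^d$ with $\mathbb E|f^{(k)}|^2\le1$. It may depend on $N$ and on the noise level $\eta=\eta_N\ge0$. The center node receives a message $O$, which is either the stack $U=(U^{(1)},\dots,U^{(K)})$ or the over-the-air aggregate $V$:

$$
U^{(k)}=\frac1N\sum_{i=1}^Nf^{(k)}(X_i^{(k)})+\eta W^{(k)},\qquad
V=\frac1N\sum_{i=1}^N\sum_{k=1}^Kf^{(k)}(X_i^{(k)})+\eta W .
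$$

The noises are independent standard Gaussian vectors. For a square-integrable task $\psi(Y)$, the *gain* is the normalized reduction in mean-squared error (MSE) achieved by the best estimator:

$$
\Gamma_N(\psi)\triangleq\frac{\mathbb E[\operatorname{Var}(\psi\mid S)]-\mathbb E[\operatorname{Var}(\psi\mid O,S)]}{N\epsilon^2}.
$$

*Remark:* As in [1], a node does not process its average further. This restriction is essential to our results. It is forced when the $N$ samples are held by different devices and the channel performs the summation.

### B. Additive Space and Modal Decomposition

Let $\mathcal F$ be the space of zero-mean functions in $L^2(P)$, and let $\mathcal F_k$ consist of those that depend only on $x^{(k)}$. The *additive space* is $\mathcal A\triangleq\mathcal F_1+\dots+\mathcal F_K$. By (2), $\|\sum_k a_k\|^2\ge\delta\sum_k\|a_k\|^2$ for $a_k\in\mathcal F_k$, so this sum is direct and closed. We write $\Pi_{\mathcal V}$ for the orthogonal projection onto $\mathcal V$.

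After division by $\epsilon$, the conditional-additive component of [1] is

$$
\pi_{\mathsf C}(\cdot,s,y)\triangleq\Pi_{\mathcal A}\bigl(\kappa_{s,y}-\mathbb E[\kappa_{s,Y}\mid S=s]\bigr)=\sum_{i=1}^r\sigma_i\,g_i^*(s,y)\,f_i^* .
$$

The modes are orthonormal, $\sigma_1\ge\dots\ge\sigma_r>0$, and we assume $1\le r<\infty$. The *task image* $\bar\psi_s\triangleq\operatorname{Cov}(\psi(Y),\kappa_{s,Y}\mid S=s)\in\mathcal F$ satisfies $\|\bar\psi_s\|^2\le\operatorname{Var}(\psi\mid S=s)$ and

$$
\Pi_{\mathcal A}\bar\psi_s=\sum_{i=1}^r\sigma_i\rho_{\psi,i}(s)f_i^*,\qquad\rho_{\psi,i}(s)\triangleq\mathbb E[g_i^*(s,Y)\psi(Y)\mid S=s].\tag{3}
$$

**Definition 1.** For the aggregate, a subspace $\mathcal V\subseteq\mathcal A$ *fits budget $m$* if $\dim\mathcal V\le m$. For the stack, it fits budget $m$ if $\mathcal V\subseteq\mathcal V_1+\dots+\mathcal V_K$ with $\mathcal V_k\subseteq\mathcal F_k$ and $\dim\mathcal V_k\le m$.

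Let $r^*$ be the least budget that $\mathcal V^*\triangleq\operatorname{span}\{f_1^*,\dots,f_r^*\}$ fits. For the aggregate, $r^*=r$. For the stack, $r^*$ is the largest dimension spanned by the components of the $f_i^*$ at a single node.

### C. The Information Operator

Let $\mathbb E_0$ denote expectation when the samples are i.i.d. from $P$, and put $Z_Nh\triangleq N^{-1/2}\sum_ih(X_i)$. The *information operator* of a design is the self-adjoint operator $J_N$ on $\mathcal F$ given by

$$
\langle h,J_Nh\rangle\triangleq\mathbb E_0\bigl[\mathbb E_0[Z_Nh\mid O]^2\bigr],\qquad0\preceq J_N\preceq I .
$$

For bounded $h$, this is the Fisher information per sample that $O$ holds about $\theta$ in the family $(1+\theta h)P$ at $\theta=0$. The Gaussian model of [1] replaces $J_N$ by the projection onto the span of the features. The next two lemmas, proved in Appendices A and B, do not use that model.

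**Lemma 1.** *There is an absolute constant $C$ such that, for $\sqrt N\epsilon\le1/2$ and every design and noise level,*

$$
\bigl|\Gamma_N(\psi)-\mathbb E\langle\bar\psi_S,J_N\bar\psi_S\rangle\bigr|\le C\sqrt N\epsilon\;\mathbb E[\psi^2].
$$

**Lemma 2.** *If $h\in\mathcal F$ is orthogonal to $\mathcal A$, then $J_Nh\to0$, uniformly over designs, dimensions and noise levels.*

For two nodes, a version of Lemma 2 appears in [15]. The lemmas show that for $t=0$, no design of any dimension or precision asymptotically exceeds the benchmark of [1],

$$
\Gamma^*(\psi)\triangleq\mathbb E\|\Pi_{\mathcal A}\bar\psi_S\|^2 .
$$

We say that a sequence of designs *retains* $\mathcal V$ if $\langle h,J_Nh\rangle\to\|h\|^2$, or equivalently $J_Nh\to h$, for all $h\in\mathcal V$. This holds exactly when each $Z_Nh$ can be estimated from $O$ with an error that vanishes in probability under $\mathbb E_0$. Indeed, $(Z_Nh)^2$ is uniformly integrable, so clipping such an estimator at a slowly growing level makes its MSE vanish.

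## III. Modes Carried by a Noisy Block Average

In this section, we first construct features that carry more than $d$ modes, and then show that their noise tolerance is optimal. The samples are i.i.d. from $P$ unless stated otherwise, and we drop the subscript of $\mathbb E_0$.

### A. Packing Modes with a Lattice Layer

Let $g_1$ and $g_2$ be integer-valued with mean zero, and consider the scalar feature $g_1+g_2/(L\sqrt N)$ with $L$ large. With high probability, the integer nearest to its sum is $\sum_ig_1(X_i)$, and the remainder is $Z_Ng_2/L$. One dimension thus carries two modes once the noise on the sum is $o(1)$. The general construction uses a denser first layer.

**Proposition 1.** *If $\mathcal V$ fits budget $m\ge1$ and $\eta N^{b_m}\to0$, then some sequence of designs with $|f^{(k)}|\le1$ retains $\mathcal V$.*

*Proof.* We treat the aggregate. For the stack, apply the same construction at each node.

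Let the coordinates of $h\in\mathcal A^m$ span $\mathcal V$. Truncating and rounding its local components approximates $h$ arbitrarily well in $L^2$ by $\bar g/q$. Here $q$ is an integer, $g=\sum_kg^{(k)}$ with each $g^{(k)}:\mathcal X^{(k)}\to\mathbb Z^m$ bounded, and a bar denotes centering. By a diagonal argument, it suffices to estimate $Z_N\bar g$, for fixed $g$, with vanishing error outside an event of arbitrarily small probability.

If $m\le d$, take $f^{(k)}=\alpha\bar g^{(k)}$, padded with zeros, for a small constant $\alpha$. The error is $\sqrt N\eta W/\alpha\to0$.

If $m>d$, pad $g$ with zeros so that $m\ge2d$, which leaves $b_m$ unchanged. Put $j=m-d$, write $g=(g_1,g_2)\in\mathbb Z^j\times\mathbb Z^d$, and fix $L\ge1$. For some $c_0=c_0(j,d)\in(0,1]$, there is a matrix $\Theta\in[-1,1]^{d\times j}$ such that

$$
|\Theta z|\ge\Delta\triangleq c_0(L\sqrt N)^{1-j/d}\quad\text{for all }z\in\mathbb Z^j\text{ with }0<|z|\le2L\sqrt N .\tag{4}
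$$

For $j=d$, take the identity. For $j>d$, take independent uniform entries. A given $z$ then violates (4) with probability at most $(\Delta/|z|_\infty)^d$. These probabilities sum to $O(\Delta^d(L\sqrt N)^{j-d})=O(c_0^d)$, which is less than $1$ for small $c_0$.

Now set

$$
f^{(k)}=\alpha\Bigl(\Theta\bar g_1^{(k)}+\frac{\Delta}{4L\sqrt N}\,\bar g_2^{(k)}\Bigr),
$$

where $\alpha>0$, independent of $N$, ensures $|f^{(k)}|\le1$. The sum $T\triangleq\sum_i\bar g_1(X_i)$ lies in a known translate of $\mathbb Z^j$, and

$$
\frac{NV}\alpha=\Theta T+\frac\Delta{4L}Z_N\bar g_2+\frac{N\eta}\alpha W .
$$

For fixed $L$, we have $N\eta/\Delta=O(\eta N^{m/(2d)})\to0$. Hence, with probability $1-O(L^{-2})-o(1)$, both $|Z_N\bar g|\le L$ and $N\eta|W|/\alpha<\Delta/4$ hold. On this event, (4) shows that $T$ is the only point $z$ of the translate with $|z|\le L\sqrt N$ and $|NV/\alpha-\Theta z|<\Delta/2$. Subtracting $\Theta T$ then gives $Z_N\bar g_2$ with error $4LN\eta W/(\alpha\Delta)\to0$. ∎

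### B. Entropy Growth and the Rank Bound

The converse is non-asymptotic and does not use (2).

**Theorem 1.** *Let $X_1,\dots,X_N$ be i.i.d. from any law $P$. Let $f$ be $\mathbb R^d$-valued with $\mathbb E|f|^2\le1$. Let $h$ be $\mathbb R^m$-valued with $\mathbb Eh=0$, $\mathbb E[hh^{\mathsf T}]=I$ and $|h|\le M$. Define*

$$
u\triangleq\mathbb E\Bigl[Z_Nh\Bigm|\tfrac1N\textstyle\sum_if(X_i)+\eta W\Bigr].
$$

*If $\mathbb E[uu^{\mathsf T}]\succeq cI$ for some $c>0$, then $\eta\le CN^{-b_m}$, where $C$ depends only on $m,d,c,M$.*

*Proof.* Below, $C$ denotes constants depending only on $m,d,c,M$. Note that $c\le1\le M$, and assume $\eta>0$. Put $\tau=\eta\sqrt N$, write $W=N^{-1/2}\sum_iW_i$ with i.i.d. standard Gaussian $W_i$, and define the random walk

$$
R_n\triangleq\sum_{i=1}^n\bigl(f(X_i)+\tau W_i\bigr).
$$

The observation is $R_N/N$. We use the Donsker–Varadhan inequality in the form

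$$
\mathsf I(\xi;R)\ge\mathbb E\bigl[\lambda(R)^{\mathsf T}\xi-\Psi(\lambda(R))\bigr],\qquad\Psi(\lambda)\triangleq\log\mathbb E e^{\lambda^{\mathsf T}\xi},\tag{5}
$$

where $\mathsf I$ is mutual information.

*Step 1: the bound $\eta\le CN^{-1/2}$.* For $\xi=Z_Nh_1$, Hoeffding's lemma gives $\Psi(\lambda)\le M^2\lambda^2/2$. Take $\lambda=u_1/M^2$ in (5) and compare with the capacity of the Gaussian channel:

$$
\frac c{2M^2}\le\mathsf I(X_1,\dots,X_N;R_N)\le\frac1{2\tau^2}.
$$

Hence $\tau\le C$. This settles the cases $m\le d$ and $N=1$. From now on, let $m>d$ and $N\ge2$.

*Step 2: a function that shorter sums reveal.* Expand $u$ orthogonally as $\sum_{D,\ell}u_{D,\ell}$. Here $D\subseteq[N]$ indexes the Hoeffding component in the samples, and $\ell$ is the Hermite degree in $W$. The constant term is zero. The terms with $|D|+\ell=1$ sum to $N^{-1/2}\sum_iz_i$, where

$$
z_i\triangleq v(X_i)+AW_i,\qquad v(X_1)\triangleq\sqrt N\,\mathbb E[u\mid X_1],\qquad A\triangleq\mathbb E[uW^{\mathsf T}].
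$$

Orthogonality and the symmetry of $u$ in the samples give

$$
\mathbb E[vv^{\mathsf T}]+AA^{\mathsf T}\preceq I,\qquad\mathbb E[vh^{\mathsf T}]=\mathbb E[u(Z_Nh)^{\mathsf T}]=\mathbb E[uu^{\mathsf T}]\succeq cI.\tag{6}
$$

Let $\mathcal G_n$ be generated by $(X_i,W_i)_{i\le n}$. Conditioning on $\mathcal G_n$ annihilates $u_{D,\ell}$ unless $D\subseteq[n]$. By Mehler's formula, the surviving terms remain orthogonal and their second moments are multiplied by $(n/N)^\ell$. For each $\ell$, all sets $D$ of a given size $j$ carry equal energy, and a fraction at most $(n/N)^j$ of them lie in $[n]$. Therefore

$$
\mathbb E\Bigl|\sqrt N\,\mathbb E[u\mid\mathcal G_n]-\sum_{i\le n}z_i\Bigr|^2\le N\Bigl(\frac nN\Bigr)^2\mathbb E|u|^2\le\frac{mn^2}N .
$$

Since $u$ is a function of $R_N$, the variable $\mathbb E[u\mid\mathcal G_n]$ is a function of $R_n$. Let $\mathsf e_P(n)$ be the minimum MSE for estimating $\sum_{i\le n}z_i$ from $R_n$ when the samples have law $P$. We have shown that

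$$
\mathsf e_P(n)\le mn^2/N,\qquad n\le N.\tag{7}
$$

*Step 3: removing large values.* Put $L=6M\sqrt{m+1}/c$, $B=\{|v|\le L,\ |f|\le L\}$ and $Q=P(\cdot\mid B)$. Then $p\triangleq P(B^c)\le c^2/(36M^2)$.

For a unit vector $a$, let $\beta=\mathbb E_Q[a^{\mathsf T}v]$, so that $|\beta|\le2$. Using (6) and applying Cauchy–Schwarz on $B$ and on $B^c$,

$$
c\le\mathbb E\bigl[(a^{\mathsf T}v-\beta)\,a^{\mathsf T}h\bigr]\le\operatorname{Var}_Q(a^{\mathsf T}v)^{1/2}+3M\sqrt p .
$$

Thus $\operatorname{Cov}_Q(v)\succeq(c^2/4)I$.

Among $2n$ samples from $P$, at least $n$ lie in $B$ with probability at least $1/2$, by Markov's inequality. Tell the estimator which samples lie in $B$. On this event, also reveal all pairs $(X_i,W_i)$ except the first $n$ with $X_i\in B$. What remains is the estimation problem for $n$ samples from $Q$, with the same $v$ and $A$. Hence (7) gives

$$
\mathsf e_Q(n)\le2\,\mathsf e_P(2n)\le8mn^2/N,\qquad n\le N'\triangleq\lfloor N/2\rfloor.\tag{8}
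$$

In the rest of the proof, the samples have law $Q$.

*Step 4: entropy growth.* Let $\tilde z_i$ be $z_i$ centered and normalized to covariance $I$. By Step 3, it is the sum of a centered vector bounded by $C$ and an independent Gaussian vector. Its cumulant generating function therefore has bounded third derivatives, so $\Psi(\lambda)\le\frac12|\lambda|^2+C|\lambda|^3$ for all $\lambda$.

For $2\le n\le N'$, let $\hat z=\mathbb E[\tilde z_1\mid R_n]=n^{-1}\mathbb E[\sum_{i\le n}\tilde z_i\mid R_n]$. By (8) and Jensen's inequality, respectively,

$$
\mathbb E|\hat z|^2\ge\frac mn-\frac CN,\qquad\mathbb E|\hat z|^3\le n^{-3}\,\mathbb E\Bigl|\sum_{i\le n}\tilde z_i\Bigr|^3\le\frac C{n^{3/2}} .
$$

Let $H_n$ be the differential entropy of $R_n$. Taking $\xi=\tilde z_1$ and $\lambda=\hat z$ in (5) yields

$$
H_n-H_{n-1}=\mathsf I(X_1,W_1;R_n)\ge\frac m{2n}-\frac CN-\frac C{n^{3/2}} .
$$

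Both error terms have bounded sums over $n\le N'$, so

$$
H_{N'}-H_n\ge\frac m2\log\frac Nn-C,\qquad1\le n\le N'.\tag{9}
$$

*Step 5: the bound $\eta\le CN^{-m/(2d)}$.* Put $\Lambda=\operatorname{Cov}_Q(f)+\tau^2I$, so that $\Lambda\preceq CI$. Since Gaussians maximize entropy,

$$
H_{N'}\le\tfrac12\log\det(N\Lambda)+C.\tag{10}
$$

Also $H_1\ge d\log\tau$. Hence (9) with $n=1$ gives

$$
\frac m2\log N\le d\log\frac{\sqrt N}{\tau}+C=d\log\frac1\eta+C .
$$

*Step 6: the bound $\eta\le C/N$.* Take $n=\lceil\tau^{-2}\rceil$. By Step 1, $n\le C\tau^{-2}=C/(N\eta^2)$, so it suffices to show $n\ge N/C$. We may thus assume $n\le N'$. The Gaussian part of $R_n$ has standard deviation $\nu\triangleq\tau\sqrt n\ge1$. We bound the density of $R_n$ by Esseen's method [14].

Let $\gamma$ be the standard Gaussian density. Let $\zeta$ be an independent symmetric random vector whose characteristic function vanishes for $|\omega|>1/L$; a product of Fejér laws will do. The density of $W_1+\zeta$ is

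$$
\gamma(x)\,\mathbb E\bigl[e^{-|\zeta|^2/2}\cosh(x^{\mathsf T}\zeta)\bigr]\ge\gamma(x)/C .
$$

So the density of $R_n$ is at most $C$ times that of $R_n+\nu\zeta$. By Fourier inversion, it is at most

$$
C\int_{|\omega|\le1/(L\nu)}|\phi(\omega)|^n\,e^{-n\tau^2|\omega|^2/2}\,d\omega ,
$$

where $\phi$ is the characteristic function of $f(X_1)$. On this ball $|\omega^{\mathsf T}(f(X_1)-f(X_2))|\le2$, and $\cos x\le1-x^2/3$ for $|x|\le2$. Hence $|\phi(\omega)|^2\le1-\frac23\omega^{\mathsf T}\operatorname{Cov}_Q(f)\,\omega$, and the integrand is at most $e^{-n\omega^{\mathsf T}\Lambda\omega/3}$.

The density of $R_n$ is therefore at most $C\det(n\Lambda)^{-1/2}$, which gives $H_n\ge\frac12\log\det(n\Lambda)-C$. Together with (9) and (10), this yields

$$
\frac m2\log\frac Nn\le\frac d2\log\frac Nn+C .
$$

Since $m>d$, we obtain $n\ge N/C$. Steps 5 and 6 together prove the theorem for $m>d$. ∎

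The next statement transfers Theorem 1 to the network (proof in Appendix B). For the stack, it shows that decoding the messages of dependent nodes jointly yields no additional modes.

**Proposition 2.** *Let $m\ge0$, and suppose $\eta N^{b_{m+1}}\to\infty$ along a sequence of block lengths tending to infinity. For any designs, there are a subsequence and a subspace $\mathcal V$ fitting budget $m$ such that $J_N$ converges weakly to an operator $J\preceq\Pi_{\mathcal V}$.*

## IV. Effective Budget and Universality

This section first solves the design problem between the thresholds (1), and then gives the exact condition for universality.

### A. The Effective Feature Budget

Let $\Gamma_{\mathcal V}(\psi)$ be the gain that the Gaussian model assigns to a finite-dimensional feature space $\mathcal V$. For $t=0$, it is $\mathbb E\|\Pi_{\mathcal V}\bar\psi_S\|^2$. For $t>0$, let the coordinates of $e$ be an orthonormal basis of $\mathcal V$, and set

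$$
\Gamma_{\mathcal V}(\psi)\triangleq\frac{\mathbb E[\operatorname{Var}(\psi\mid S)]-\mathbb E[\operatorname{Var}(\psi\mid G,S)]}{t^2},\qquad G\mid(S,Y)\sim\mathcal N\bigl(t\langle e,\kappa_{S,Y}\rangle,I\bigr).
$$

**Theorem 2.** *Let $t\in[0,\infty)$ and $m\ge0$. Suppose that $\eta N^{b_{m+1}}\to\infty$ and, if $m\ge1$, that $\eta N^{b_m}\to0$. The following hold for both the stack and the aggregate.*

1. *For every $\mathcal V$ fitting budget $m$, some sequence of designs has $\liminf\Gamma_N(\psi)\ge\Gamma_{\mathcal V}(\psi)$ for all tasks $\psi$.*
2. *For every sequence of designs, there are a subsequence and a $\mathcal V$ fitting budget $m$ such that $\limsup\Gamma_N(\psi)\le\Gamma_{\mathcal V}(\psi)$ along it for all tasks $\psi$.*

*Proof.* Let $t=0$. By Lemma 1, we may replace $\Gamma_N(\psi)$ by $\mathbb E\langle\bar\psi_S,J_N\bar\psi_S\rangle$. The designs of Proposition 1 satisfy $J_Nh\to h$ on $\mathcal V$, so $\liminf\langle g,J_Ng\rangle\ge\|\Pi_{\mathcal V}g\|^2$ for all $g\in\mathcal F$. Fatou's lemma gives part 1, which is trivial for $m=0$. Proposition 2 and dominated convergence give part 2. The case $t>0$ is treated in Appendix C. ∎

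For $\eta=N^{-b}$, the effective budget is therefore

$$
m=\begin{cases}0,&b<1/2,\\ d,&1/2<b<1,\\ \lfloor2db\rfloor,&b>1,\ 2db\notin\mathbb Z.\end{cases}
$$

The Gaussian model of [1] thus gives the true optimum when $N^{-1}\ll\eta\ll N^{-1/2}$, even against features and estimators tailored to $N$. At finer precision, its budget is too small by a factor of at least two.

The modes learned by the nested H-score can still be used at finer precision. For $t=0$, packing the first $\min\{m,r\}$ of them by Proposition 1 leaves an MSE gap to the benchmark of at most

$$
N\epsilon^2\Bigl(\sum_{i=m+1}^r\sigma_i^2\,\mathbb E[\rho_{\psi,i}(S)^2]+o(1)\Bigr).
$$

This is the gap of [1, Thm. 1] with the effective budget in place of $d$.

### B. The Threshold for Universality

For $t=0$, call a sequence of designs *universal* if $\Gamma_N(\psi)\to\Gamma^*(\psi)$ for every square-integrable task. The next result covers every noise sequence, including those at the thresholds.

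**Theorem 3.** *Let $t=0$. A universal sequence of $d$-dimensional designs exists if and only if $\eta=o(N^{-b_{r^*}})$.*

*Proof.* By (3), $\Pi_{\mathcal A}\bar\psi_s\in\mathcal V^*$. Sufficiency thus follows from Proposition 1 and Lemmas 1 and 2.

For necessity, we first show that a universal sequence retains $\mathcal V^*$. Let $J$ be any weak limit point of $J_N$. Lemma 2 gives $J=J\Pi_{\mathcal A}\preceq\Pi_{\mathcal A}$, and Lemma 1 gives $\mathbb E\langle\bar\psi_S,(\Pi_{\mathcal A}-J)\bar\psi_S\rangle=0$. Hence, for each $\psi$, the vector $\Pi_{\mathcal A}\bar\psi_S$ is almost surely fixed by $J$.

Suppose that $J$ does not fix all of $\mathcal V^*$. By (3), there is then $a\ne0$ such that, for each $\psi$, $\sum_ia_i\sigma_i\rho_{\psi,i}(S)=0$ almost surely. So $\sum_ia_i\sigma_ig_i^*$ is orthogonal to all products $\psi(Y)\chi(S)$ of bounded functions, and must vanish. This contradicts the orthonormality of the $g_i^*$. Thus the sequence retains $\mathcal V^*$.

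Next, multiply the noise vector by a fixed $\lambda>1$. The new joint law of the samples and the noise has a density with respect to the old one. This density is a function of the noise alone and does not depend on $N$. Estimation errors that vanished in probability therefore still do, and the same designs retain $\mathcal V^*$ at noise level $\lambda\eta$. By a diagonal argument, they retain it at level $\lambda_N\eta$ for some $\lambda_N\to\infty$.

If $\eta N^{b_{r^*}}\not\to0$, then $\lambda_N\eta N^{b_{r^*}}\to\infty$ along a subsequence. Proposition 2 then shows that $\mathcal V^*$ fits budget $r^*-1$, a contradiction. ∎

**Corollary 1.** *Let $t=0$ and $\eta=N^{-b}$. If $b\le1/2$, no dimension admits universal designs. Otherwise, the least such dimension is*

$$
d_{\min}=\begin{cases}r^*,&1/2<b\le1,\\ \lfloor r^*/(2b)\rfloor+1,&b>1.\end{cases}
$$

## V. Conclusion

We determined how many modes a $d$-dimensional block average carries at a given precision. The count assumed by the Gaussian model is exact for noise between $N^{-1}$ and $N^{-1/2}$. It doubles at $N^{-1}$, and each further mode costs a factor $N^{1/(2d)}$ in precision. Universality depends on the source only through the rank $r^*$ of the conditional-additive component. We have not determined the best partial gain when $\eta$ is a constant multiple of a threshold, nor the behavior when $N\epsilon^2\to\infty$.

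## Appendix A: Proof of Lemma 1

Write $t_N=\sqrt N\epsilon$. Fix $s$, center $\psi$ under $P_{Y|S=s}$, and let $\varsigma$ be its standard deviation. Norms below are taken under $\mathbb E_0$, and $\mathbb E_Y$ averages over $P_{Y|S=s}$. Define

$$
L_y=\prod_i\bigl(1+\epsilon\kappa_{s,y}(X_i)\bigr),\quad\ell_y=\mathbb E_0[L_y\mid O],\quad\ell=\mathbb E_Y[\ell_Y],\quad a=\mathbb E_Y[\psi(Y)(\ell_Y-1)].
$$

By Bayes' rule, the reduction in MSE given $S=s$ is $\mathbb E_0[a^2/\ell]$. Expanding the product into orthogonal terms gives

$$
\|L_y-1-t_NZ_N\kappa_{s,y}\|_2^2\le e^{t_N^2}-1-t_N^2\le t_N^4 .
$$

Hence $\|a-t_N\mathbb E_0[Z_N\bar\psi_s\mid O]\|_2\le t_N^2\varsigma$, and

$$
\mathbb E_0[a^2]=t_N^2\langle\bar\psi_s,J_N\bar\psi_s\rangle+O(t_N^3\varsigma^2).
$$

Since $\mathbb E_0(1+\epsilon\kappa_{s,y})^{\pm4}\le1+C\epsilon^2$, the partial products of $L_y$ and their reciprocals are bounded in $L^4$. Burkholder's inequality for the martingale of partial products then gives $\|L_y-1\|_4\le Ct_N$. By the inequalities of Jensen and Minkowski, $\|a\|_4\le Ct_N\varsigma$, $\|\ell-1\|_4\le Ct_N$ and $\|1/\ell\|_4\le C$. Hölder's inequality yields

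$$
\bigl|\mathbb E_0[a^2/\ell]-\mathbb E_0[a^2]\bigr|\le\|a\|_4^2\,\|\ell-1\|_4\,\|1/\ell\|_4\le Ct_N^3\varsigma^2 .
$$

Dividing by $t_N^2$ and averaging over $S$ proves the lemma.

## Appendix B: Proofs of Lemma 2 and Proposition 2

We split off a product component of $P$, as in the blanket decomposition of [16]. Let $w=d\mu/dP\le1/\delta$. Given the samples, place each index $i$ in a random set $D$ independently with probability $\delta w(X_i)$. Then $|D|\sim\operatorname{Bin}(N,\delta)$. Given $D$, the samples are independent, and those indexed by $D$ have law $\mu$.

For $g\in L^2(\mu)$ of $\mu$-mean zero, we have $wg\in\mathcal F$. Moreover, $Z_N(wg)$ is the conditional mean of $\delta^{-1}N^{-1/2}\sum_{i\in D}g(X_i)$ given the samples and the noise. Jensen's inequality gives

$$
\langle wg,J_N(wg)\rangle\le\frac1{\delta^2N}\,\mathbb E_0\Bigl[\mathbb E_0\Bigl[\sum_{i\in D}g(X_i)\Bigm|O,D\Bigr]^2\Bigr].\tag{11}
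$$

*Proof of Lemma 2.* Let $g=aa'$, where $a$ depends only on coordinate $k$, $a'$ depends only on the other coordinates, and both are bounded with $\mu$-mean zero. Permuting the $k$th coordinates of the samples in $D$ preserves both their law and $O$. The sum in (11) may thus be replaced by its average over these permutations,

$$
\frac1{|D|}\sum_{i\in D}a(X_i)\sum_{i\in D}a'(X_i),
$$

whose second moment is at most $\mathbb E_\mu[a^2]\,\mathbb E_\mu[a'^2]$. So $\langle wg,J_N(wg)\rangle=O(1/N)$ uniformly. Since $0\preceq J_N\preceq I$, the lemma holds for every $h$ in the closed span of these functions $wg$.

If $h'\in\mathcal F$ is orthogonal to this span, then $\mathbb E_\mu[h'aa']=0$ for all $k,a,a'$. The Hoeffding components of $h'$ of order at least two under $\mu$ therefore vanish, and $h'\in\mathcal A$. Hence the span contains the orthogonal complement of $\mathcal A$. ∎

*Proof of Proposition 2.* As $\mathcal F$ is separable, $J_N$ converges weakly along a subsequence to some $J$ with $0\preceq J\preceq I$. It suffices to find $\mathcal V$ fitting budget $m$ such that $J$ vanishes on $\mathcal V^\perp$.

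Consider the aggregate. If $J$ had rank greater than $m$, it would be positive definite on an $(m+1)$-dimensional space. By density, we can take this space to consist of bounded functions. Theorem 1, applied to $K^{-1}\sum_kf^{(k)}$ with noise level $\eta/K$, would then give $\eta=O(N^{-b_{m+1}})$, a contradiction. So the range of $J$ has dimension at most $m$, and it lies in $\mathcal A$ by Lemma 2. We take it as $\mathcal V$.

Consider the stack, and put $n=\lfloor\delta N/2\rfloor$. Let $J_N^{(k)}$ be the information operator on $\mathcal F_k$, at block length $n$, of the message $\sum_{i\le n}f^{(k)}(X_i^{(k)})+N\eta W^{(k)}$. By the preceding argument, along a further subsequence each $J_N^{(k)}$ has a weak limit whose range $\mathcal V_k$ has dimension at most $m$. Set $\mathcal V=\sum_k\mathcal V_k$.

Let $h\perp\mathcal V$ and $h_k=\mathbb E[h\mid X^{(k)}]$. Then $h_k\perp\mathcal V_k$, so $\langle h_k,J_N^{(k)}h_k\rangle\to0$. For $a\in\mathcal F_l$, we have

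$$
\Bigl\langle\sum_kwh_k,a\Bigr\rangle=\sum_k\mathbb E_\mu[h_ka]=\langle h_l,a\rangle=\langle h,a\rangle .
$$

Thus $h-\sum_kwh_k\perp\mathcal A$, and by Lemma 2 it remains to show that $J(wh_k)=0$.

Apply (11) with $g=h_k$. When $|D|\ge n$, symmetry allows us to replace the sum over $D$ by $|D|/n$ times the sum over the set $D'$ of its first $n$ elements. Given $D$, the message $O$ is a function of $\sum_{i\in D'}f^{(k)}(X_i^{(k)})+N\eta W^{(k)}$ and of variables independent of $\bigl((X_i^{(k)})_{i\in D'},W^{(k)}\bigr)$. Therefore

$$
\delta^2\langle wh_k,J_N(wh_k)\rangle\le\frac Nn\langle h_k,J_N^{(k)}h_k\rangle+\Pr(|D|<n)\,\|h_k\|^2\longrightarrow0,
$$

as required. ∎

## Appendix C: Proof of Theorem 2 for $t>0$

For any observation, the square root of the minimum MSE is $1$-Lipschitz in $\psi\in L^2$. We may therefore take $\psi$ bounded. The minimum MSE is then continuous in total variation.

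*Part 1.* Proposition 1 gives estimators $\hat Z(O)$ with $\hat Z-Z_Ne\to0$ in probability under $\mathbb E_0$. Given $(s,y)$, the log-likelihood ratio of the samples is $tZ_N\kappa_{s,y}-t^2\|\kappa_{s,y}\|^2/2+o_P(1)$. By Le Cam's third lemma, $\hat Z$ converges in law under $(s,y)$ to $\mathcal N(t\langle e,\kappa_{s,y}\rangle,I)$. The posterior mean $\mathbb E[\psi\mid G,S]$ is bounded and continuous in $G$. Substituting $\hat Z$ for $G$ thus attains the MSE $\mathbb E[\operatorname{Var}(\psi\mid G,S)]$ in the limit.

*Part 2.* Put $n=\lfloor N/4\rfloor$. Let $J_N'$ be the information operator of the same features at block length $n$ and noise level $N\eta/n$. Proposition 2 gives a subsequence and a $\mathcal V$ fitting budget $m$ such that $\langle h,J_N'h\rangle\to0$ for all $h\perp\mathcal V$.

Let $g,h\in\mathcal F$ be bounded with $h\perp\mathcal V$, and put $P_\theta=(1+\epsilon g+\theta\epsilon h)P$ for $\theta\in[0,1]$. We claim that the laws of $O$ at $\theta=0$ and $\theta=1$ merge in total variation. For $|\varphi|\le1$, symmetry gives

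$$
\frac d{d\theta}\,\mathbb E_{P_\theta}[\varphi(O)]=N\epsilon\,\mathbb E[h(X_1)\varphi(O)],
$$

where on the right $X_1\sim P$ and the other samples have law $P_\theta$. For large $N$ we have $P_\theta\ge P/2$. Each of the other samples can thus be drawn from $P$ with probability $1/2$, and from a residual law otherwise.

Except with exponentially small probability, at least $n-1$ of them are drawn from $P$. Keep $X_1$ and the first $n-1$ of these, and condition on the remaining samples. Then $O$ is a function of the message of block length $n$, so the conditional expectation of $h(X_1)\varphi(O)$ is at most $(\langle h,J_N'h\rangle/n)^{1/2}$ in absolute value. Since $N\epsilon/\sqrt n$ is bounded, the derivative vanishes uniformly in $\theta$ and $\varphi$. This proves the claim.

Choose a bounded zero-mean vector $\tilde e$, close to $e$ in $L^2$, with $\mathbb E[\tilde ee^{\mathsf T}]=I$. It is obtained from any close bounded approximation by a linear correction. Put

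$$
\Sigma=\mathbb E[\tilde e\tilde e^{\mathsf T}],\qquad\vartheta_{s,y}=\langle e,\kappa_{s,y}\rangle,\qquad\tilde\kappa_{s,y}=\vartheta_{s,y}^{\mathsf T}\tilde e .
$$

The difference $\kappa_{s,y}-\tilde\kappa_{s,y}$ is bounded and orthogonal to $\mathcal V$. By the claim and dominated convergence, replacing $\kappa$ by $\tilde\kappa$ changes the MSE by $o(1)$.

Under $\tilde\kappa$, the MSE is at least that of an estimator that sees all the samples. Their log-likelihood ratio is $t\vartheta^{\mathsf T}Z_N\tilde e-t^2\vartheta^{\mathsf T}\Sigma\vartheta/2+o_P(1)$, uniformly over bounded $\vartheta$. Given $(s,y)$, the vector $Z_N\tilde e$ converges in law to $\tilde G\sim\mathcal N(t\Sigma\vartheta_{s,y},\Sigma)$. By Bayes' rule, the posterior mean given all samples equals, up to $o_P(1)$, the bounded continuous function $\mathbb E[\psi\mid\tilde G=\cdot\,,S]$ evaluated at $Z_N\tilde e$. Its MSE thus converges to $\mathbb E[\operatorname{Var}(\psi\mid\tilde G,S)]$. As $\tilde e\to e$, we have $\Sigma\to I$, and this limit tends to $\mathbb E[\operatorname{Var}(\psi\mid G,S)]$. ∎
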